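# The norm of neural network extension operators and a square-root error barrier for the compensated deep Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet–Neumann learning algorithm of Sun, Xu and Yi transmits the interface flux by letting the network on one subdomain serve as its own extension to the other. We ask how large this extension operator is, and how much of the error of the Dirichlet solver it passes on. For an inclusion in $\mathbb R^d$ and one hidden layer of width $m$, its norm has exact order $m^k$ for the activation ReLU$^k$. For smooth nonpolynomial activations the logarithm of the norm lies between the orders $m^{1/d}$ and $m^{1/(d-1)}$, and both orders occur. For deeper tanh or ReLU$^k$ networks the norm is infinite. We then show that, for every architecture with unconstrained weights, a Dirichlet error $\varepsilon$ forces a worst-case Neumann error of order at least $\sqrt\varepsilon$, however smooth the solution is. Shallow ReLU$^k$ networks attain this order, whereas shallow tanh networks have at best logarithmic accuracy.

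## 1. Introduction

Diffusion in a medium made of several materials leads to elliptic equations whose coefficients jump across an interface. The Dirichlet–Neumann algorithm solves them one material at a time [3]. In its weak form, the flux of the Dirichlet solution is computed by testing against an extension of the Neumann test function. For finite elements any discrete extension will do, because the discrete Dirichlet residual annihilates the difference of two extensions [3, 4].

Sun, Xu and Yi [1, 2] carried this idea over to the deep Ritz method [5]. A network that approximates the solution on $\Omega_2$ is also defined on $\Omega_1$, so they use it as its own extension. The resulting *compensated deep Ritz method* never differentiates a network on the interface. The error analysis in [1] assumes that the Dirichlet subproblem is solved exactly. A trained network, however, leaves a residual, and then the choice of extension matters. This raises the question studied here: *what is the norm of the neural network extension operator, and how strongly does it amplify the Dirichlet error?*

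For $\overline{\Omega_1}\subset\Omega$, the answer is summarized below. No bound is imposed on the weights, and $\varepsilon$ is the energy norm of the Dirichlet error.

| Networks of width $m$ | Extension norm | Worst-case error at the best width |
|---|---|---|
| One hidden layer, ReLU$^k$ | of order $m^k$ | of order $\sqrt\varepsilon$ |
| One hidden layer, smooth nonpolynomial activation | from $\exp(cm^{1/d})$ to $\exp(Cm^{1/(d-1)})$, both attained | at least a power of $1/\log(1/\varepsilon)$ |
| Two or more hidden layers, tanh or ReLU$^k$, $m\ge 2d$ | infinite | the loss is unbounded below |

We also prove that no architecture improves on $\sqrt\varepsilon$. Two fixed smooth test problems show this for all architectures at once, and the Dirichlet error involved vanishes near the interface.

Section 2 reduces the question to an inequality for networks and reviews earlier work. Section 3 proves the norm bounds and the error estimates. Section 4 applies them to the geometries of [1], and Section 5 concludes.

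## 2. Preliminaries

### 2.1. Compensated Deep Ritz Method with an Inexact Dirichlet Solver

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Omega_1\subset\Omega$ and $\Omega_2=\Omega\setminus\overline{\Omega_1}$ be nonempty finite unions of disjoint Lipschitz domains, with interface $\Gamma$. We call $\Omega_1$ an *inclusion* if $\overline{\Omega_1}\subset\Omega$. Fix coefficients $c_1,c_2>0$ and penalties $\beta_D,\beta_N>0$, and set

$$
b_i(u,v)=\int_{\Omega_i}(c_i\nabla u\cdot\nabla v+uv)\,dx,\qquad
\|v\|_D^2=b_1(v,v),\qquad
\|v\|_N^2=b_2(v,v)+\beta_N\|v\|^2_{L^2(\partial\Omega)}.
$$

The data are $f\in L^2(\Omega)$ and $q,u_\Gamma\in L^2(\Gamma)$, with $u_\Gamma$ extended by zero to $\partial\Omega_1$. The penalized Dirichlet subproblem has the solution $u_1\in H^1(\Omega_1)$ determined by

$$
b_1(u_1,v)-(f,v)_{\Omega_1}=\beta_D(u_\Gamma-u_1,v)_{\partial\Omega_1}\qquad\text{for all }v\in H^1(\Omega_1).
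$$

Suppose the Dirichlet solver returns $\hat u_1=u_1+e$. The Neumann step of [1] then minimizes

$$
\mathcal L_e(v)=\tfrac12\|v\|_N^2-(f,v)_\Omega+b_1(\hat u_1,v)+(q,v)_\Gamma
=\tfrac12\|v\|_N^2-\ell(v)+b_1(e,v)
$$

over a class $\mathcal N\subset H^1(\Omega)$. Here $\ell(v)=(f,v)_{\Omega_2}-(q,v)_\Gamma+\beta_D(u_1-u_\Gamma,v)_{\partial\Omega_1}$, which is continuous with respect to $\|\cdot\|_N$ by the trace theorem. For an inclusion, $\|\cdot\|_N$ is an equivalent norm on $H^1(\Omega_2)$. The Riesz representative $u_2$ of $\ell$ then solves the penalized Neumann subproblem, and

$$
\mathcal L_e(v)=\tfrac12\|v-u_2\|_N^2+b_1(e,v)+\text{const}.\tag{2.1}
$$

The *extension norm* $\Lambda(\mathcal N)$ and the quantity $\kappa(e)$ are the least constants in

$$
\|v\|_D\le\Lambda(\mathcal N)\|v\|_N,\qquad |b_1(e,v)|\le\kappa(e)\|v\|_N\qquad(v\in\mathcal N),
$$

with the value $\infty$ if no constant exists.

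**Lemma 2.1.** *Let $\mathcal N$ be nonempty and closed under multiplication by real scalars.*

*(a) $\mathcal L_e$ is bounded below on $\mathcal N$ if and only if $\kappa(e)<\infty$. This holds for all $e\in H^1(\Omega_1)$ if and only if $\Lambda(\mathcal N)<\infty$. Moreover, $\sup_{\|e\|_D\le\varepsilon}\kappa(e)=\varepsilon\Lambda(\mathcal N)$.*

*(b) If the data vanish and $\kappa(e)<\infty$, every minimizing sequence satisfies $\|v_n\|_N\to\kappa(e)$.*

*(c) For an inclusion with $\Lambda(\mathcal N-\mathcal N)<\infty$, every minimizing sequence satisfies*

$$
\limsup_n\|v_n-u_2\|_N\le\inf_{w\in\mathcal N}\|w-u_2\|_N+2\Lambda(\mathcal N-\mathcal N)\|e\|_D .
$$

*Proof.* With the convention $0/0=0$,

$$
\inf_{t\in\mathbb R}\mathcal L_e(tv)=-\frac{(\ell(v)-b_1(e,v))^2}{2\|v\|_N^2}.
$$

This gives the first claim of (a). The second is the uniform boundedness principle, and the third follows by exchanging suprema.

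In (b) we have $\inf\mathcal L_e=-\kappa(e)^2/2$, so $\mathcal L_e(v)-\inf\mathcal L_e\ge\frac12(\|v\|_N-\kappa(e))^2$.

For (c), put $x_n=\|v_n-u_2\|_N$, $y=\|w-u_2\|_N$ and $\lambda=\Lambda(\mathcal N-\mathcal N)\|e\|_D$. By (2.1), $x_n^2\le y^2+2\lambda(x_n+y)+o(1)$, that is, $(x_n-\lambda)^2\le(y+\lambda)^2+o(1)$. ∎

The shallow networks of width $m$ form the class

$$
\Sigma_m(\sigma)=\Big\{a_0+\sum_{j=1}^m a_j\sigma(w_j\cdot x+t_j):\ a_j,t_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.
$$

We write $\sigma_k(t)=\max(t,0)^k$ for ReLU$^k$, $\sigma_0$ for the Heaviside function, and $B_r$ for the ball of radius $r$ about the origin. Positive constants $c,C$ may depend on the geometry, the coefficients, the penalties, the activation and a smoothness index. They never depend on $m$, $\varepsilon$ or the weights. The symbol $\asymp$ denotes two-sided bounds with such constants.

### 2.2. Related Work

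Error estimates for the deep Ritz method with boundary penalty, such as [6], rely on coercivity. The loss $\mathcal L_e$ lacks it, since it is only linear in the values of $v$ inside $\Omega_1$. Landajuela [7] studies inexact networks in a Robin–Neumann coupling by treating them as perturbed Steklov–Poincaré operators. We know of no earlier estimate of $\Lambda$.

A bound for $\Lambda$ is an inequality of Remez type. For sums of $m$ exponentials, the Turán–Nazarov inequality and its multivariate versions give constants exponential in $m$ on very general sets [8, 9]. Theorem 3.2 lowers the exponent to $m^{1/d}$ for an inclusion, and also covers arbitrary smooth activations. Chui, Li and Mhaskar [10] showed that localized approximation by Heaviside networks is impossible with one hidden layer and possible with two. Theorems 3.2 and 3.3 quantify this kind of obstruction on bounded domains. Theorem 3.1 uses deep bump networks of the known type [10, 11].

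Several tools are borrowed. Annihilating ridge functions by differential operators and producing polynomials from smooth neurons are standard [12]. Our degree-uniform estimate follows Malgrange's division argument [13], and the extremal activation adapts an idea of Maiorov and Pinkus [14]. For ReLU$^k$ we use the Radon transform view of shallow networks [15], the principle of visible singularities from tomography [16], and a pointwise inequality of Borwein–Erdélyi type [17].

## 3. Method

We first estimate the extension norm, and then derive the error bounds from Lemma 2.1.

### 3.1. Norm of the Extension Operator

**Theorem 3.1.** *(a) Let $\mathcal N$ consist of the fully connected networks with $L\ge2$ hidden layers of a fixed width at least $2d$, and activation $\tanh$ or $\sigma_k$, $k\ge1$. For any partition, $\inf_{\mathcal N}\mathcal L_e=-\infty$ unless $-c_1\Delta\hat u_1+\hat u_1=f$ holds exactly in $\Omega_1$. In particular, $\Lambda(\mathcal N)=\infty$.*

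*(b) If some hyperplane meets $\Omega_1$ and misses $\overline{\Omega_2}$, then $\Lambda(\Sigma_1(\tanh))=\Lambda(\Sigma_2(\sigma_1))=\infty$.*

*Proof.* *Step 1)* For tanh, let

$$
g(x)=\sum_{i=1}^d\big(2\tanh1-\tanh(1+x_i)-\tanh(1-x_i)\big).
$$

Each summand vanishes at $0$ and increases strictly with $|x_i|$. Hence the sets $\{g\le2\delta\}$ shrink to the origin as $\delta\downarrow0$.

Apply tanh $L-2$ times to $1+\tanh(t(\delta-g))$, and call the result $\psi_t$. All translates of $\psi_t$ belong to $\mathcal N$. As $t\to\infty$, $\psi_t$ converges boundedly and almost everywhere to a positive multiple $\psi$ of $1_{\{g<\delta\}}$. It converges to zero in $C^1$ on $\{g\ge2\delta\}$.

For $\sigma_k$, take $g=\sum_i|x_i|^k$, and obtain $\psi_t=\psi$ by applying $\sigma_k$ to $\delta-g$ a total of $L-1$ times.

*Step 2)* Suppose $\kappa(e)<\infty$. For $\varphi\in C_c^\infty(\Omega_1)$ and small $\delta$,

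$$
|b_1(e,\varphi*\psi_t)|\le\kappa(e)\int|\varphi(z)|\,\|\psi_t(\cdot-z)\|_N\,dz\longrightarrow0 .
$$

Thus $b_1(e,\varphi*\psi)=0$. Dividing by $\int\psi$ and letting $\delta\downarrow0$ gives $b_1(e,\varphi)=0$. Now (a) follows from Lemma 2.1(a).

*Step 3)* Let the hyperplane be the zero set of an affine function $h$. For $v=\tanh(th)$ or $v=\sigma_1(th)-\sigma_1(th-1)$, the quantity $\|v\|_N$ stays bounded as $t\to\infty$, while $\|v\|_D^2\ge ct$. ∎

**Theorem 3.2.** *Let $\Omega_1$ be an inclusion, and let $\sigma\in C^\infty(\mathbb R)$ not be a polynomial. Then*

$$
c\exp(cm^{1/d})\le\Lambda(\Sigma_m(\sigma))\le C\exp(Cm^{1/(d-1)}).
$$

*Both exponents are optimal. For $\sigma=\sin$ the upper bound holds with $m^{1/d}$. For some bounded, strictly increasing $\sigma\in C^\infty(\mathbb R)$ the lower bound holds with $m^{1/(d-1)}$.*

*Proof.* *Step 1)* We claim that for every nonzero complex polynomial $P$ of degree at most $n$, $n\ge1$, and every $v\in C^\infty(\mathbb R^d)$ with $P(\partial)v=0$,

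$$
\|v\|_{L^2(\Omega_1)}\le C^n\|v\|_{L^2(\Omega_2)},\tag{3.1}
$$

where $C$ depends only on the geometry.

Convolve the indicator of a neighbourhood of $\overline{\Omega_1}$ with $n$ mollifiers of radius $c/n$. This gives $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline{\Omega_1}$ and $|\partial^\alpha\chi|\le r^{|\alpha|}$ for $|\alpha|\le n$, where $r=Cn$. The Leibniz rule gives

$$
0=\chi P(\partial)v=\sum_{|\alpha|\le n}\frac{(-1)^{|\alpha|}}{\alpha!}P^{(\alpha)}(\partial)(v\,\partial^\alpha\chi).
$$

The entire functions $G_\alpha(\zeta)=\int v\,\partial^\alpha\chi\,\exp(-\zeta\cdot x)\,dx$ therefore satisfy

$$
|PG_0|\le\sum_{0<|\alpha|\le n}\frac{|P^{(\alpha)}|}{\alpha!}|G_\alpha|.
$$

Fix $\xi\in\mathbb R^d$ and let $Q(z)=P(i\xi+rz)$. Let $\|Q\|$ be the sum of the moduli of its coefficients. On the unit torus $\mathbb T^d$, with normalized measure,

$$
\frac{|P^{(\alpha)}(i\xi+rz)|}{\alpha!}\le2^nr^{-|\alpha|}\|Q\|,\qquad
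\|Q\|\le2^{dn}\exp\int_{\mathbb T^d}\log|Q| .
$$

The first bound follows by differentiating monomials, and the second is Mahler's inequality [18]. The submean property of $\log|G_0|$ and Jensen's inequality now give

$$
|G_0(i\xi)|\le\frac{2^{dn}}{\|Q\|}\int_{\mathbb T^d}|PG_0|(i\xi+rz)\,dz
\le2^{(d+1)n}\sum_{0<|\alpha|\le n}r^{-|\alpha|}\int_{\mathbb T^d}|G_\alpha(i\xi+rz)|\,dz .
$$

For $\alpha\ne0$ the function $\partial^\alpha\chi$ is supported in $\Omega_2$. By Plancherel's theorem, the $L^2(d\xi)$ norm of $G_\alpha(i\xi+rz)$ is at most $C\exp(Cr)r^{|\alpha|}\|v\|_{L^2(\Omega_2)}$. There are at most $(d+1)^n$ terms, so Minkowski's inequality proves (3.1).

*Step 2)* Let $v\in\Sigma_m(\sigma)$. If $\binom{n+d-1}{d-1}>m$, some nonzero homogeneous $P$ of degree $n$ vanishes at $w_1,\dots,w_m$. Since

$$
P(\partial)\sigma(w\cdot x+t)=P(w)\,\sigma^{(n)}(w\cdot x+t),
$$

the operator $P(\partial)$ annihilates $v$ and its first derivatives. We can take $n\le Cm^{1/(d-1)}$, and (3.1) gives the upper bound.

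For $\sigma=\sin$ it suffices that $P$, not necessarily homogeneous, vanish at the $2m+1$ points $0,\pm iw_j$. This is possible with $n\le Cm^{1/d}$.

*Step 3)* Let $\mathcal P_n$ denote the polynomials of degree at most $n$. Choose a ball $B(x_0,2\rho)\subset\Omega_1$, put $R=\operatorname{diam}\Omega$, and let $p=(1-|x-x_0|^2/R^2)^l$. Then

$$
\|p\|_D\ge c(1-\rho^2/R^2)^l,\qquad\|p\|_N\le Cl\,(1-4\rho^2/R^2)^l .
$$

Hence $\Lambda(\mathcal P_n)\ge c\exp(cn)$.

Since $\sigma$ is not a polynomial, there is a point $t_0$ at which none of its derivatives vanishes [12]. We have $\partial_w^\alpha\sigma(w\cdot x+t_0)|_{w=0}=\sigma^{(|\alpha|)}(t_0)x^\alpha$. Replace these derivatives by forward differences on the nodes $h\alpha$, $|\alpha|\le n$, and let $h\to0$. This shows that $\mathcal P_n$ lies in the $H^1(\Omega)$ closure of $\Sigma_m(\sigma)$ when $m\ge\binom{n+d}d$. Taking the closure does not change $\Lambda$, so the lower bound follows.

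*Step 4)* Now choose $R$ with $\Omega\subset B_R$, and take $\chi\in C_c^\infty(-2R,2R)$ equal to $1$ on $[-R,R]$. Enumerate the univariate polynomials with rational coefficients as $g_1,g_2,\dots$, and set

$$
\sigma(t)=\tanh t+\sum_{l\ge1}\delta_l(\chi g_l)(t-4Rl).
$$

For sufficiently small $\delta_l>0$, this function is smooth, bounded and strictly increasing. For $|t|\le R$,

$$
\sigma(t+4Rl)+\sigma(-t-4Rl)=\delta_lg_l(t).
$$

Thus two neurons approximate any polynomial ridge function in $C^1(\overline\Omega)$.

Choose $\binom{n+d-1}{d-1}$ powers $(w_j\cdot x)^n$ spanning the homogeneous polynomials of degree $n$. Differentiation shows that the lower powers of the same linear forms span the lower degrees. So $\mathcal P_n$ lies in the closure of $\Sigma_m(\sigma)$ when $m\ge2\binom{n+d-1}{d-1}$. ∎

Networks with activation ReLU$^k$ have a much smaller extension norm. Every kink hyperplane that meets $\Omega_1$ also crosses $\Omega_2$, and this reveals the Fourier transform of the network's coefficients in a cone. That transform is a sum of only $m$ exponentials, so it can be estimated outside the cone.

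**Theorem 3.3.** *Let $\Omega_1$ be an inclusion and let $k\ge1$ be an integer. Then*

$$
\Lambda(\Sigma_m(\sigma_k))\asymp m^k .
$$

*Proof.* In Steps 1–5 we allow $k\ge0$. Let $\mathcal S_m^k$ consist of the functions $v=\pi+\sum_{j\le m}a_j\sigma_k(w_j\cdot x+t_j)$ with $|w_j|=1$ and $\pi\in\mathcal P_k$. We prove

$$
\|v\|_{L^2(\Omega_1)}\le Cm^{k+1}\|v\|_{L^2(\Omega_2)}\qquad(v\in\mathcal S_m^k).\tag{3.2}
$$

*Step 1) Coefficients in one chart.* Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$, and recall that $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$ for $t\neq0$. Modulo $\mathcal P_k$, each neuron that depends on $y$ equals $\frac{\alpha_j}{k!}\sigma_k(y-p_j\cdot x'-\tau_j)$, where $|\alpha_j|\le k!|a_j|$. Thus

$$
\partial_y^{k+1}v=\sum_j\alpha_j\,\delta(y-p_j\cdot x'-\tau_j).
$$

Fix $\phi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and put $\gamma=k+(d+1)/2$. With $\zeta=(\xi,\eta)\in\mathbb R^{d-1}\times\mathbb R$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, define

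$$
\mu_v=\sum_j\alpha_j\phi(p_j,\tau_j)\,\delta_{(p_j,\tau_j)},\qquad F=\widehat{\mu_v},\qquad
X(v)^2=\int|F(\zeta)|^2\langle\zeta\rangle^{-2\gamma}d\zeta .
$$

So $X(v)$ is the $H^{-\gamma}$ norm of $\mu_v$. Since $2\gamma>d$, we have $X(v)\le C\sum|a_j|$.

For a fixed $\psi\in C_c^\infty(B_{1/2})$, let

$$
U=\frac1{k!}\sum_j\alpha_j\psi(p_j,\tau_j)\,\sigma_k(y-p_j\cdot x'-\tau_j).
$$

We claim that, for an integer $n_0\ge\gamma$ depending only on $k$ and $d$,

$$
\|U\|_{L^2(B_r)}\le Cr^{n_0}X(v)\qquad(r\ge1).\tag{3.3}
$$

Let $G=\widehat{\psi\mu_v}$. For $|x'|\le r$, the function $U(x',\cdot)$ vanishes below $-2r$, and its $(k+1)$st derivative has Fourier transform $G(\eta x',\eta)$. Test this derivative against the $(k+1)$-fold primitive of a function in $L^2(-r,r)$, taken to vanish above $r$ and cut off between $-3r$ and $-2r$. This gives

$$
\|U\|_{L^2(B_r)}^2\le Cr^{2k+2}\int_{|x'|\le r}\int_{\mathbb R}|G(\eta x',\eta)|^2\langle\eta\rangle^{-2k-2}\,d\eta\,dx'.
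$$

For $|\eta|\le1$, use $|G(\zeta)|\le C\langle\zeta\rangle^\gamma X(v)$. For $|\eta|\ge1$, substitute $\xi=\eta x'$, and use $\langle\zeta\rangle\le2r|\eta|$ and $\|\psi\mu_v\|_{H^{-\gamma}}\le CX(v)$. This proves (3.3).

*Step 2) Covering by charts.* Let $D$ be a bounded connected open set. Let $\omega$ be an open set such that every hyperplane meeting $\overline D$ meets $\omega$.

The hyperplanes meeting $\overline D$ form a compact subset of the manifold of affine hyperplanes. Each of them is $S(\{y=0\})$ for a similarity $S$ with $S(B_6)\subset\omega$. They are therefore covered by finitely many charts

$$
B_{1/2}\ni(p,\tau)\longmapsto S_i(\{y=p\cdot x'+\tau\}),\qquad S_i(B_6)\subset\omega,\quad i=1,\dots,J.
$$

Choose smooth functions $\psi_i$, compactly supported in these charts, whose sum is $1$ on that compact set. These choices do not depend on $v$ or $m$. Let $U_i$ be the function of Step 1 built from $v\circ S_i$ and $\psi_i$, and put

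$$
\tilde v=\sum_iU_i\circ S_i^{-1},\qquad Y(v)=\sum_iX(v\circ S_i).
$$

Modulo $\mathcal P_k$, the network $\tilde v$ is obtained from $v$ by multiplying each neuron by the value of $\sum\psi_i$ at its hyperplane. A neuron whose hyperplane misses $D$ is a polynomial on $D$. Together with (3.3), this shows that

$$
(v-\tilde v)|_D\in\mathcal P_k,\qquad\|\tilde v\|_{L^2(B_r)}\le Cr^{n_0}Y(v)\quad(r\ge1).\tag{3.4}
$$

Let $\tilde\alpha_j$ be the coefficients of $\partial_y^{k+1}\tilde v$. For every smooth $T(p,\tau)$ supported in $\{|p|\le1\}$, we also have

$$
\Big|\sum_j\tilde\alpha_jT(p_j,\tau_j)\Big|\le C\|T\|_{C^{n_0}}Y(v).\tag{3.5}
$$

Indeed, the sum equals $\sum_i\langle\mu_{v\circ S_i},T_i\rangle$, where $T_i=\psi_iT\,\lambda^{k+1}/|\lambda|$ in the $i$th chart and $\lambda=\partial_y[(y-p\cdot x'-\tau)\circ S_i^{-1}]$. The factor $\lambda$ is smooth and does not vanish on the support of $\psi_iT$. Hence $\|T_i\|_{H^\gamma}\le C\|T\|_{C^{n_0}}$.

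*Step 3) Frequencies inside a cone.* In Steps 3 and 4, take $D=B_5$ and $\omega=B_6$. Then $\mu_{\tilde v}=\mu_v$. On $\mathcal C=\{|\xi|\le|\eta|,\ |\eta|\ge1\}$ we construct a splitting $F=F_1+F_2$ with

$$
\int_{\mathcal C}|F_1|^2|\zeta|^{-2\gamma}\le C\|v\|_{L^2(B_5)}^2,\qquad
\int_{\mathcal C}|F_2|^2|\zeta|^{1-d}\le C\big(\|v\|_{L^2(B_5)}+Y(v)\big)^2.\tag{3.6}
$$

Let $\theta(x')$ be smooth, equal to $1$ for $|x'|\le1$ and zero for $|x'|\ge2$. Let $\varrho$ be a Schwartz function on $\mathbb R$ whose Fourier transform has compact support and equals $1$ near $0$. Let $A$ be the pseudodifferential operator with Kohn–Nirenberg symbol

$$
\theta(x')\,\phi\big(-\xi/\eta,\ y+x'\cdot\xi/\eta\big)\,\big(1-\hat\varrho(\eta)\big).
$$

On its support we have $|\xi|\le|\eta|$, $|\eta|\ge c$ and $x\in B_4$, so the symbol belongs to $S^0_{1,0}$. Operators of this class are continuous on tempered distributions and bounded on $L^2$. Away from the diagonal, their kernels are smooth and rapidly decreasing with all derivatives [13, §18.1].

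The operator $A$ multiplies a plane wave by its symbol. Expanding $\delta$ in plane waves gives the exact formula

$$
A\,\delta(y-p\cdot x'-\tau)=\theta(x')\,\phi(p,y-p\cdot x')\,(\delta-\varrho)(y-p\cdot x'-\tau).
$$

Consequently,

$$
\theta(x')\sum_j\alpha_j\phi(p_j,\tau_j)\,\delta(y-p_j\cdot x'-\tau_j)=h_1+h_2,\tag{3.7}
$$

where $h_1=A\partial_y^{k+1}(1_{B_5}v)$ and

$$
h_2=A\partial_y^{k+1}(\tilde v-1_{B_5}v)+\theta(x')\sum_j\tilde\alpha_j\,\phi(p_j,y-p_j\cdot x')\,\varrho(y-p_j\cdot x'-\tau_j).
$$

Commuting $\partial_y$ with $A$ only differentiates the symbol in $y$. Hence $h_1=\sum_{l\le k+1}\partial_y^lg_l$ with $\|g_l\|_{L^2}\le C\|v\|_{L^2(B_5)}$.

Both terms of $h_2$ are supported in $B_4$. The distribution $\partial_y^{k+1}(\tilde v-1_{B_5}v)$ vanishes on $B_5$, so the kernel bounds and (3.4) control the first term. The second is controlled by (3.5). Therefore $\|h_2\|_{L^2}\le C(\|v\|_{L^2(B_5)}+Y(v))$.

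For $|x'|\le1$, the Fourier transform in $y$ of the left side of (3.7) is $F(\eta x',\eta)$. Define $F_l(\eta x',\eta)$ as the corresponding transform of $h_l$. Since $d\xi=|\eta|^{d-1}dx'$ and $2\gamma-(d-1)=2k+2$, Plancherel's theorem gives (3.6).

*Step 4) Frequencies outside the cone.* Let $V$ be the span of $m$ exponentials $\exp(i\lambda_jt)$ with real $\lambda_j$. Then

$$
|g(0)|^2\le\frac mR\int_{-R}^R|g|^2\qquad(g\in V,\ R>0).
$$

To see this, let $K$ be the best constant. By translation invariance, the reproducing kernel of $V\subset L^2(0,R)$ is at least $K$ on the diagonal. Its integral over the diagonal is $\dim V\le m$, so $KR\le m$.

Apply the inequality with $R=4mL$ at every point of $[-L,L]$. It shows that this interval carries at most half of $\int_{-5mL}^{5mL}|g|^2$. Hence

$$
|g(0)|^2\le\frac1{2L}\int_{L\le|t|\le5mL}|g(t)|^2dt.\tag{3.8}
$$

Let $M\ge10$. Use (3.8) for $g(t)=F(\zeta_0+t\nu)$ and $L=M\langle\zeta_0\rangle$, where $\nu$ is a unit vector within distance $1/10$ of $(0,\dots,0,1)$. The points $\zeta=\zeta_0+t\nu$ in the integral lie in $\mathcal C$ and satisfy $|\zeta|\asymp|t|$. Averaging over $\nu$ in polar coordinates about $\zeta_0$ yields

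$$
|F(\zeta_0)|^2\le\frac C{M\langle\zeta_0\rangle}\int_{\mathcal C\cap\{|\zeta|\le6Mm\langle\zeta_0\rangle\}}|F(\zeta)|^2|\zeta|^{1-d}d\zeta .
$$

Multiply by $\langle\zeta_0\rangle^{-2\gamma}$ and integrate in $\zeta_0$. Since $2\gamma+1-d=2k+2$,

$$
X(v)^2\le\frac CM\int_{\mathcal C}|F|^2|\zeta|^{1-d}\min\Big\{1,\Big(\frac{Mm}{|\zeta|}\Big)^{2k+2}\Big\}d\zeta .
$$

Use the second entry of the minimum for $F_1$ and the first for $F_2$. By (3.6),

$$
X(v)\le C_1(Mm)^{k+1}\|v\|_{L^2(B_6)}+C_1M^{-1/2}\sum_{i=1}^JX(v\circ S_i),\tag{3.9}
$$

where $C_1$ is independent of $M$.

*Step 5) Iteration.* Each $v\circ S_i$ belongs to $\mathcal S_m^k$. Since $S_i(B_6)\subset B_6$, composition with $S_i$ multiplies $\|v\|_{L^2(B_6)}$ and $\sum|a_j|$ by at most a fixed number $C_2$. Fix $M$ so large that $C_1M^{-1/2}JC_2\le1/2$. Iterating (3.9) $n$ times gives

$$
X(v)\le2C_1(Mm)^{k+1}\|v\|_{L^2(B_6)}+C2^{-n}\sum_j|a_j| .
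$$

Letting $n\to\infty$, we obtain

$$
X(v)\le Cm^{k+1}\|v\|_{L^2(B_6)}\qquad(v\in\mathcal S_m^k).\tag{3.10}
$$

Now choose a connected open set $D$ with $\overline{\Omega_1}\subset D$ and $\overline D\subset\Omega$, and let $\omega=\Omega_2$. If a hyperplane $H$ meets $\Omega$, then $H\cap\Omega$ is a nonempty bounded open subset of $H$. It cannot equal the compact set $H\cap\overline{\Omega_1}$, so $H$ meets $\Omega_2$.

Thus Step 2 applies, and (3.4) and (3.10) give $\|\tilde v\|_{L^2(D)}\le Cm^{k+1}\|v\|_{L^2(\Omega_2)}$. The polynomial $(v-\tilde v)|_D\in\mathcal P_k$ is controlled by its norm on the nonempty open set $D\cap\Omega_2$. This proves (3.2).

*Step 6) Conclusion.* Let $k\ge1$ and $v\in\Sigma_m(\sigma_k)$. The first derivatives of $v$ lie in $\mathcal S_m^{k-1}$, so (3.2) gives $\|\nabla v\|_{L^2(\Omega)}\le Cm^k\|v\|_N$. The Poincaré inequality $\|v\|_{L^2(\Omega)}\le C(\|\nabla v\|_{L^2(\Omega)}+\|v\|_{L^2(\Omega_2)})$ completes the upper bound.

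Appendix A shows that, for $s\ge(k+1)(d+2)$,

$$
\inf_{v\in\Sigma_m(\sigma_k)}\|u-v\|_{H^1(\Omega)}\le Cm^{-k}\|u\|_{H^s(\mathbb R^d)}.\tag{3.11}
$$

Apply this to a fixed nonzero $u\in C_c^\infty(\Omega_1)$. For large $m$ it provides networks with $\|v\|_D\ge c$ and $\|v\|_N\le Cm^{-k}$, which is the lower bound. Constant functions cover the remaining values of $m$. ∎

### 3.2. Error Estimates

Let $\Omega_1$ be an inclusion with $\Omega_2$ Lipschitz, and fix an integer $s\ge2$. Define the worst-case error

$$
\mathcal E(\mathcal N,\varepsilon)=\sup\,\limsup_n\|v_n-u_2\|_N .
$$

The supremum is over all data with $\|u_2\|_{H^s(\Omega_2)}\le1$, all $e$ with $\|e\|_D\le\varepsilon$, and all minimizing sequences of $\mathcal L_e$ in $\mathcal N$. We set $\mathcal E=\infty$ if one of these losses is unbounded below.

Call a nonempty class $\mathcal N\subset H^1_{\rm loc}(\mathbb R^d)$ an *architecture* if it is invariant under $v\mapsto t\,v(\lambda\,\cdot+x_0)$ for all $t\in\mathbb R$, $\lambda>0$ and $x_0\in\mathbb R^d$. This includes feedforward networks of any fixed size with a locally Lipschitz activation, a linear output layer and unconstrained weights.

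**Theorem 3.4.** *Let $0<\varepsilon\le1/2$.*

*(a) There is a constant $c>0$, independent of $\mathcal N$, such that every architecture satisfies*

$$
\mathcal E(\mathcal N,\varepsilon)\ge c\sqrt\varepsilon .
$$

*(b) If $k\ge1$ and $s\ge(k+1)(d+2)$, then*

$$
\mathcal E(\Sigma_m(\sigma_k),\varepsilon)\asymp m^{-k}+m^k\varepsilon .
$$

*In particular, the order in (a) is attained at $m\asymp\varepsilon^{-1/(2k)}$.*

*(c) If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, then for every $m$,*

$$
\mathcal E(\Sigma_m(\sigma),\varepsilon)\ge c\,\big(\log(1/\varepsilon)\big)^{-sd/(d-1)} .
$$

*Proof.* *Step 1)* Every $u\in H^s(\Omega_2)$ with compact support occurs as $u_2$. To see this, take $q=u_\Gamma=0$ and $f=-c_2\Delta u+u$, extended by zero to $\Omega_1$.

Fix $\varphi\in C_c^\infty(\Omega_1)$ with $\|\varphi\|_D=1$, and a map $S(x)=\lambda x+x_0$, $\lambda>0$, with $S(\overline\Omega)\subset\Omega_2$. Let $u_*=t\,\varphi\circ S^{-1}$, with $t>0$ chosen so that $\|u_*\|_{H^s(\Omega_2)}=1$. Put

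$$
\delta=\inf_{v\in\mathcal N}\|v-u_*\|_N,\qquad\kappa=\kappa(\varphi)\le\Lambda(\mathcal N).
$$

We may assume $\kappa<\infty$, since otherwise $\mathcal E=\infty$. The problem with $u_2=u_*$ and $e=0$ gives $\mathcal E\ge\delta$. The problem with zero data and $e=\varepsilon\varphi$ gives $\mathcal E\ge\varepsilon\kappa$, by Lemma 2.1(b).

*Step 2)* For $v\in\mathcal N$, the function $w=t^{-1}v\circ S$ lies in $\mathcal N$ and satisfies $\|w-\varphi\|_{H^1(\Omega)}\le C\|v-u_*\|_N$. Since $\|\varphi\|_N=0$,

$$
1=b_1(\varphi,w)+b_1(\varphi,\varphi-w)\le\kappa\|w-\varphi\|_N+\|w-\varphi\|_D\le C(1+\kappa)\|v-u_*\|_N .
$$

Therefore

$$
\delta\,(1+\kappa)\ge c.\tag{3.12}
$$

If $\kappa\le1$, then $\mathcal E\ge c/2$. Otherwise $\mathcal E^2\ge\varepsilon\delta\kappa\ge c\varepsilon/2$. This proves (a).

*Step 3)* Lemma 2.1(a),(b) gives $\mathcal E\ge\varepsilon\Lambda(\mathcal N)$, and (3.12) gives $\mathcal E\ge c/(1+\Lambda(\mathcal N))$. With Theorem 3.3, these prove the lower bound in (b). For the upper bound, extend $u_2$ to $H^s(\mathbb R^d)$ and combine Lemma 2.1(c), (3.11) and Theorem 3.3, using $\Sigma_m-\Sigma_m\subset\Sigma_{2m}$.

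*Step 4)* Maiorov [19] proved that, on a ball $B\subset\mathbb R^d$, the worst-case $L^2(B)$ distance from the unit ball of $H^s(B)$ to sums of $m$ arbitrary continuous ridge functions has order $m^{-s/(d-1)}$. Take $\overline B\subset\Omega_2$ and extend these functions with compact support in $\Omega_2$. This gives $\mathcal E\ge cm^{-s/(d-1)}$, which proves (c) when $m\le(C\log(1/\varepsilon))^d$.

If $C$ is large enough, Theorem 3.2 gives $\mathcal E\ge c\varepsilon\exp(cm^{1/d})\ge c$ for all larger $m$. ∎

*Remark 3.5.* A small change to the loss removes the barrier. Let $\|e\|_D\le\varepsilon$, and let $v_*$ minimize the coercive functional $\mathcal L_e(v)+\frac\varepsilon2\|v\|_D^2$ on $H^1(\Omega)$. Let $E$ be the $b_1$-harmonic extension from $\Omega_2$ to $\Omega$, and test the Euler–Lagrange equation with $w=E(v_*|_{\Omega_2}-u_2)$. This gives

$$
\|w\|_N^2+\varepsilon\|w\|_D^2=-b_1(e+\varepsilon Eu_2,w).
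$$

Since $\|w\|_D\le C\|w\|_N$, we obtain $\|v_*-u_2\|_N\le C\varepsilon(1+\|u_2\|_N)$. Every $v$ whose modified loss is within $\varepsilon^2$ of the minimum satisfies $\|v-v_*\|_N\le\sqrt2\,\varepsilon$. By density, sufficiently wide tanh or ReLU$^k$ classes contain such a $v$. The error is then $O(\varepsilon)$, and no derivative is evaluated on $\Gamma$.

## 4. Benchmark Examples

We record what the theorems say about the three planar geometries of [1].

**Circle interface.** The disc is an inclusion. The extension norm is of order $m$ for shallow ReLU networks, and lies between $c\exp(c\sqrt m)$ and $C\exp(Cm)$ for shallow tanh networks. In [1], tanh is preferred to ReLU because it gives a smoother extension. For worst-case stability of the Neumann step, Theorem 3.4 ranks them in the opposite order.

**Zigzag interface and checkerboard.** When $\Omega_1$ contains a corner of the square, a line cutting off that corner misses $\overline{\Omega_2}$. By Theorem 3.1(b) and Lemma 2.1(a), there are arbitrarily small Dirichlet errors for which the loss is unbounded below, even over networks with one tanh neuron.

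**Depth.** The experiments in [1] use tanh networks of depth 6 and width 50, so Theorem 3.1(a) applies in all three geometries. This does not contradict the reported results, which come from finitely many optimizer steps on a sampled loss. It shows that they cannot be explained by approximate global minimization of $\mathcal L_e$.

## 5. Conclusion

The norm of the neural network extension operator governs how the compensated deep Ritz method responds to an inexact Dirichlet solution. An architecture that approximates well on $\Omega_2$ can also concentrate on $\Omega_1$, where the loss is linear. This limits the worst-case accuracy to $\sqrt\varepsilon$. Shallow ReLU$^k$ networks reach that limit because their extension norm and their approximation error for smooth functions have exactly reciprocal orders.

The exponents in Theorem 3.2 are sharp over the class of smooth activations, but we have not determined the exact exponent for tanh itself. Our estimates concern one Neumann step, exact integration and worst-case errors. The effects of quadrature, weight decay and early stopping remain to be analysed.

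## Appendix A. Detailed Proof of (3.11) in Theorem 3.3

Rates of this kind are known; see [20]. We include a short argument that has no logarithmic loss.

Multiply $u$ by a cutoff equal to $1$ on $\Omega$, and expand it in a Fourier series on a larger cube. On $\Omega$ this gives

$$
u=\sum_{\nu}A_\nu\cos(\nu\cdot x+\vartheta_\nu),\qquad\sum_\nu A_\nu^2\langle\nu\rangle^{2s}\le C\|u\|_{H^s}^2,
$$

where $\nu$ ranges over a lattice.

A spline of degree $k$ on $n$ equal subintervals is a combination of $n+k$ translates of $\sigma_k$. Univariate spline approximation therefore shows that $n$ neurons approximate $\cos(\nu\cdot x+\vartheta_\nu)$ in $W^{1,\infty}(\Omega)$ with error at most $C\langle\nu\rangle^{k+1}(n+1)^{-k}$. For $0\le n\le k$ the zero function satisfies this bound.

Let $\pi_\nu$ be proportional to $\langle\nu\rangle^{-d-1}$ with $\sum\pi_\nu=1$. Assign $\lfloor m\pi_\nu\rfloor$ neurons to the mode $\nu$. At most $m$ neurons are used, and the total error is at most

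$$
Cm^{-k}\sum_\nu|A_\nu|\langle\nu\rangle^{k(d+2)+1}\le Cm^{-k}\|u\|_{H^s}.
$$

The last step is the Cauchy–Schwarz inequality, since $s>k(d+2)+1+d/2$. ∎
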